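# A short proof of the convergence of the two-step modulus-based matrix splitting iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the convergence theorems of Fang, Fu and Gu for the two-step modulus-based matrix splitting iteration method with an $H_+$-matrix. The theorems concern $H$-compatible splittings and accelerated overrelaxation splittings with $0\le\beta\le\alpha$. All of their parameter ranges satisfy a single inequality, under which one row estimate shows that both half-steps are contractions in the same norm. The estimate also proves that the problem has a unique solution, and it allows unequal relaxation parameters. Their spectral radius criterion is recovered when the matrices $M_1,M_2$ of the splittings have positive diagonals, and an example shows that it can fail otherwise.

**Keywords:** linear complementarity problem, two-step modulus-based iteration method, $H_+$-matrix, contraction

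**MSC 2020:** 90C33, 65F10

## 1 Introduction

Given $A=(a_{ij})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $LCP(A,q)$ asks for a vector $z\in R^n$ satisfying

$$z\ge 0,\qquad r=Az+q\ge 0,\qquad z^Tr=0. \tag{1}$$

For its theory and applications, see [1].

Bai [2] introduced the modulus-based matrix splitting iteration method for (1), and Zhang [3] proposed its two-step version. The convergence of the two-step method for $H_+$-matrices was studied further by Ke and Ma [4], Zheng and Vong [5], and Fang, Fu and Gu [6]. The last paper gives a spectral radius criterion [6, Theorem 3.2.1] and derives explicit convergence conditions from it [6, Theorems 3.2.2–3.2.6]. Its final result, Theorem 3.2.6, gives four parameter ranges for the accelerated overrelaxation (AOR) splittings.

The proof in [6] has four stages:

1. Obtain a solution from the theory of $P$-matrices.
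2. Majorize the error by a nonnegative iteration matrix, using $|C^{-1}|\le\langle C\rangle^{-1}$ for $H$-matrices.
3. Bound the spectral radius of that matrix by an auxiliary $M$-matrix.
4. Examine the auxiliary matrix separately in each parameter range.

The shortest alternative known to us for modulus-based methods carries out the third stage by a diagonal scaling and Hu's bound for $\|C^{-1}E\|_\infty$ [7]; see [8] and, for a two-sweep method, [9, Section 4]. It still needs the solvability theorem, the majorizing matrix and the case distinctions.

The proof given here replaces all four stages by one estimate. We bound a single row of the defining equation by the larger of the old and the new error, so no inverse has to be estimated and no iteration matrix is formed. The parameter matrix and the diagonal of the splitting enter this row in the same way, so the four ranges become one inequality. Both half-steps have the same fixed points, so the solution comes from the contraction itself. The only general tools are the Neumann series and Banach's fixed-point theorem.

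These tools have a long history in this setting. Weighted maximum norms are standard for chaotic relaxation [10], and our row estimate is akin to Hu's bound and to the classical proof of Gauss–Seidel convergence under diagonal dominance. Componentwise error inequalities for (1) appear in Ahn [11]. For the projected successive overrelaxation method, Sengar, Kumar and Deepmala [12, Section 5] use a Neumann series weight and Banach's theorem, after bounding the spectral radius of a majorizing matrix. Our contribution is the direct proof. We have not compared it line by line with [3–5], and we claim no priority for the parameter ranges.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, $\mathbf 1$ is the vector of ones, and $\rho(\cdot)$ is the spectral radius. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

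Throughout, $A$ has a positive diagonal. We write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and strictly upper triangular, and set

$$J=D^{-1}(|L|+|U|),\qquad \rho=\rho(J).$$

If $A$ is an $H_+$-matrix, then $\rho<1$. Indeed, $u=\langle A\rangle^{-1}\mathbf 1\ge0$ satisfies $u=D^{-1}\mathbf 1+Ju$, so $u>0$ and $Ju<u$.

Let $\Omega=\operatorname{diag}(\omega_{11},\dots,\omega_{nn})$ be a positive diagonal matrix. The method rests on the equation

$$(\Omega+A)x=(\Omega-A)|x|-q \tag{2}$$

and on the following known correspondence [2].

**Lemma 2.1.** *The map $x\mapsto |x|+x$ is a bijection from the solutions of (2) onto the solutions of (1).*

**Proof.** The map $x\mapsto(z,r)=(|x|+x,\ \Omega(|x|-x))$ is a bijection from $R^n$ onto the pairs with $z\ge0$, $r\ge0$ and $z^Tr=0$. Its inverse is $x=\frac12(z-\Omega^{-1}r)$. In these variables, (2) reads $r=Az+q$. $\square$

### 2.1 The two-step method

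For two splittings $A=M_1-N_1=M_2-N_2$ and a vector $x^{(0)}\in R^n$, the method of [3] is

$$\begin{cases}(M_1+\Omega)x^{(k+\frac12)}=N_1x^{(k)}+(\Omega-A)|x^{(k)}|-q,\\[2pt] (M_2+\Omega)x^{(k+1)}=N_2x^{(k+\frac12)}+(\Omega-A)|x^{(k+\frac12)}|-q,\end{cases} \tag{3}$$

with $z^{(k)}=|x^{(k)}|+x^{(k)}$. We call the method *convergent* if both $M_\ell+\Omega$ are nonsingular and, for every $q$, problem (1) has exactly one solution $z^*$ and $z^{(k)}\to z^*$ for every $x^{(0)}$.

### 2.2 The two-step MBAOR method

The two-step modulus-based AOR (MBAOR) method is (3) with

$$M_1=\frac1{\alpha_1}(D-\beta_1L),\qquad M_2=\frac1{\alpha_2}(D-\beta_2U),\qquad N_\ell=M_\ell-A, \tag{4}$$

where $\alpha_\ell>0$ and $\beta_\ell\ge0$ for $\ell=1,2$.

## 3 Main results

In this section, we prove one contraction theorem and then read off the convergence conditions of [6].

### 3.1 The contraction theorem

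**Theorem 3.1.1.** *Let $A$ have a positive diagonal, and let $\mu,\omega\in(0,1]$ satisfy*

$$\mu+\omega>1+\rho. \tag{5}$$

*Suppose that $\Omega\ge\omega D$ and that each of the two splittings $A=M-N$ in (3) satisfies*

$$m_{ii}\ge\mu a_{ii},\qquad |m_{ij}|+|n_{ij}|=|a_{ij}|\quad(j\ne i). \tag{6}$$

*Then the method (3) is convergent.*

**Proof.** Choose $c$ with $\rho<c<\mu+\omega-1$, and put $\delta=\mu+\omega-1-c>0$. The vector $v=\sum_{k\ge0}(J/c)^k\mathbf 1$ is positive and satisfies $Jv\le cv$, that is,

$$\sum_{j\ne i}|a_{ij}|v_j\le c\,a_{ii}v_i\quad\text{for all } i. \tag{7}$$

We use the norm $\|x\|=\max_i|x_i|/v_i$.

Fix either splitting, and let $p,e,s\in R^n$ satisfy

$$(M+\Omega)p=Ne+(\Omega-A)s,\qquad |s|\le|e|. \tag{8}$$

The $i$th row of this equation is

$$(m_{ii}+\omega_{ii})p_i=(m_{ii}-a_{ii})e_i+(\omega_{ii}-a_{ii})s_i+\sum_{j\ne i}(n_{ij}e_j-m_{ij}p_j-a_{ij}s_j).$$

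Put $t=\max\{\|p\|,\|e\|\}$, so that $|p|,|e|,|s|\le tv$. By (6) and (7), the sum over $j\ne i$ has absolute value at most $2c\,a_{ii}tv_i$. Since $|b-a|=b+a-2\min\{a,b\}$, we also have

$$|m_{ii}-a_{ii}|+|\omega_{ii}-a_{ii}|\le m_{ii}+\omega_{ii}-2(\mu+\omega-1)a_{ii}.$$

Therefore,

$$(m_{ii}+\omega_{ii})|p_i|\le(m_{ii}+\omega_{ii}-2\delta a_{ii})\,tv_i. \tag{9}$$

Let $\theta<1$ be the largest of the numbers $1-2\delta a_{ii}/(m_{ii}+\omega_{ii})$ over all $i$ and both splittings. Then (9) gives $\|p\|\le\theta\max\{\|p\|,\|e\|\}$. This rules out $\|p\|>\|e\|$, and hence

$$\|p\|\le\theta\|e\|. \tag{10}$$

Taking $e=s=0$ shows that $M+\Omega$ is nonsingular. Thus the half-steps in (3) define maps $T_1,T_2:R^n\to R^n$. Taking $e=x-x'$, $s=|x|-|x'|$ and $p=T_\ell x-T_\ell x'$ shows that each $T_\ell$ is a contraction with constant $\theta$.

The fixed points of either map are exactly the solutions of (2). By Banach's theorem, (2) has exactly one solution $x^*$, and

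$$\|x^{(k)}-x^*\|\le\theta^{2k}\|x^{(0)}-x^*\|. \tag{11}$$

By Lemma 2.1, $z^*=|x^*|+x^*$ is the unique solution of (1), and $z^{(k)}\to z^*$. $\square$

### 3.2 The convergence conditions for $H_+$-matrices

The first consequence consists of Theorems 3.2.2 and 3.2.3 of [6].

**Theorem 3.2.1.** *Let $A$ be an $H_+$-matrix, and let both splittings be $H$-compatible. Then the method (3) is convergent if $\Omega\ge D$, or if $\rho<\frac12$ and $\Omega\ge\frac12D$.*

**Proof.** Off the diagonal, $H$-compatibility is the equality in (6). On the diagonal, it reads $|m_{ii}|=a_{ii}+|m_{ii}-a_{ii}|$, which forces $m_{ii}\ge a_{ii}$. Apply Theorem 3.1.1 with $\mu=1$, and with $\omega=1$ or $\omega=\frac12$, respectively. $\square$

The next consequence contains Theorem 3.2.6 of [6], and with it Theorems 3.2.4 and 3.2.5 of [6].

**Theorem 3.2.2.** *Let $A$ be an $H_+$-matrix. Let $0\le\beta_\ell\le\alpha_\ell$ and $\alpha_\ell>0$ for $\ell=1,2$, and put $\alpha=\max\{\alpha_1,\alpha_2\}$. Then the two-step MBAOR method is convergent under any of the following conditions:*

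*(a) $\alpha\le1$ and $\Omega\ge D$;*

*(b) $\alpha\ge1$, $\alpha\rho<1$ and $\Omega\ge D$;*

*(c) $\rho<\frac12$, $\alpha\le1$ and $\Omega\ge\frac12D$;*

*(d) $\rho<\frac12$, $1\le\alpha\le2$ and $\Omega\ge\left(\frac32-\frac1\alpha\right)D$.*

**Proof.** In (4), we have $m_{ii}=a_{ii}/\alpha_\ell$, and each off-diagonal entry $m_{ij}$ equals $0$ or $(\beta_\ell/\alpha_\ell)a_{ij}$. Hence (6) holds with $\mu=\min\{1,1/\alpha\}$. In the four cases, take $\omega=1,\ 1,\ \frac12,\ \frac32-\frac1\alpha$, respectively. Then $\mu+\omega$ equals $2,\ 1+\frac1\alpha,\ \frac32,\ \frac32$, which exceeds $1+\rho$ in each case. Theorem 3.1.1 applies. $\square$

In [6], cases (b) and (d) are proved for $\alpha_1=\alpha_2$, with a remark that this restriction can be removed when $A$ is irreducible. Case (d) is also stated there with $\Omega\le D$. None of these restrictions is needed above.

The preceding proofs do not use the spectral radius criterion [6, Theorem 3.2.1], but we include it for completeness. Its proof in [6] tacitly uses $\langle M_\ell+\Omega\rangle=\langle M_\ell\rangle+\Omega$, so we make the positivity of the diagonal of $M_\ell$ explicit. Example 4.3 shows that the statement is false without such an assumption. The argument below is the usual comparison argument, with solvability supplied by Theorem 3.1.1. It uses the standard fact that an $M$-matrix plus a nonnegative diagonal matrix is an $M$-matrix [13, Chapter 6].

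**Theorem 3.2.3.** *Let $A$ be an $H_+$-matrix. For $\ell=1,2$, suppose that $M_\ell$ has a positive diagonal and that $\langle M_\ell\rangle$ is an $M$-matrix, and put*

$$G_\ell=(\langle M_\ell\rangle+\Omega)^{-1}(|N_\ell|+|\Omega-A|).$$

*If $\rho(G_2G_1)<1$, then the method (3) is convergent.*

**Proof.** Theorem 3.1.1, applied with $D$ in place of $M_1$, $M_2$ and $\Omega$ and with $\mu=\omega=1$, shows that (1) has a unique solution. By Lemma 2.1, equation (2) for the given $\Omega$ has a corresponding solution $x^*$.

For the $\ell$th splitting, the triangle inequality in each row of (8) gives

$$(\langle M_\ell\rangle+\Omega)|p|\le(|N_\ell|+|\Omega-A|)|e|,$$

and so $|p|\le G_\ell|e|$. Taking $e=s=0$ shows that $M_\ell+\Omega$ is nonsingular. Comparing each half-step with $x^*$ then gives $|x^{(k)}-x^*|\le(G_2G_1)^k|x^{(0)}-x^*|\to0$. $\square$

## 4 Numerical examples

In this section, we give three examples, all of which can be checked by hand.

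**Example 4.1.** The test matrix $A(1,0,0)$ of [6] is the five-point matrix on an $m\times m$ grid, with diagonal entries $5$ and entries $-1$ between neighbours. Here $\rho=\frac45\cos\frac{\pi}{m+1}<\frac45$. By Theorem 3.1.1, the two-step Gauss–Seidel method ($\alpha_\ell=\beta_\ell=1$) is convergent for all $\Omega\ge\frac45D$.

The proof also gives a rate. For $\Omega=D$, inequality (7) holds with $v=\mathbf 1$ and $c=\frac45$, so $\delta=\frac15$ and $\theta=\frac45$. By (11), we have $\|x^{(k)}-x^*\|_\infty\le(16/25)^k\|x^{(0)}-x^*\|_\infty$ for every $m$.

**Example 4.2.** Equality cannot be allowed in (5). Let $\mu,\omega\in(0,1]$ with $1\le\mu+\omega<2$, put $\rho=\mu+\omega-1$, and take

$$A=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad M_1=M_2=\mu I,\qquad \Omega=\omega I,\qquad q=-2(1+\rho)\mathbf 1.$$

These are the splittings (4) with $\alpha_\ell=1/\mu$ and $\beta_\ell=0$. The matrix $A$ is an $H_+$-matrix with $\rho(J)=\rho$, and (6) holds. For $\tau\ge0$, each half-step maps $\tau\mathbf 1$ to $(2-\tau)\mathbf 1$. Thus $x^{(0)}=0$ gives $z^{(k)}=0$ for all $k$, whereas $z^*=2\cdot\mathbf 1$.

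**Example 4.3.** The sign assumption in Theorem 3.2.3 cannot be dropped. Take $n=1$ and

$$A=1,\quad q=0,\quad \Omega=2,\quad (M_1,N_1)=(-3,-4),\quad (M_2,N_2)=(1,0).$$

Then $\langle M_1\rangle=3$ and $\langle M_2\rangle=1$ are $M$-matrices, and $G_2G_1=\frac13\cdot1<1$. However, $x^{(k)}=1$ gives $x^{(k+\frac12)}=3$ and $x^{(k+1)}=1$. Starting from $x^{(0)}=1$, we obtain $z^{(k)}=2$ for all $k$, whereas $z^*=0$.

## 5 Concluding remarks

In this paper, we have derived the explicit convergence conditions of [6] from the single row estimate (9). For splittings satisfying (6) and $\Omega\ge\omega D$ with $\mu,\omega\in(0,1]$, the inequality $\mu+\omega>1+\rho$ gives unique solvability, a well-defined iteration and linear convergence together. Since the norm is the same for all such splittings, the proof applies unchanged to any finite number of them, used in any order.
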